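\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{How many derivatives does the Newton-Shamanskii iteration need
to match Newton's iteration for M/G/1-type Markov chains?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Newton-Shamanskii iteration computes the matrix $G$ of an M/G/1-type Markov
chain by using each Fr\'echet derivative for several steps. We determine how few
derivatives it can use and still match Newton's iteration on every chain. For
$m\times m$ blocks $A_0,\dots,A_N$ with irreducible sum, drift $\rho\ne1$ and
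zero initial guess, the answer is exactly $m$. For every $k\ge m$, using $m$
derivatives for at least $(mN)^{ck}$ steps each gives a matrix that is entrywise
at least as accurate as the $k$th Newton iterate, where $c$ is an absolute
constant. With $m-1$ derivatives, no number of steps independent of the
transition probabilities is enough, even for $k=m$, $N=2$ and $A_0$ of rank one.
With $m$ derivatives, exponential growth in $k$ is unavoidable. The threshold is
also $m$ for the variant that iterates on the matrix $U$.

\vspace{2mm}\noindent\textbf{Keywords}: Markov chains, Newton-Shamanskii
iteration, Lower bound, Strahler number.
\end{abstract}

\section{Introduction}

We begin with notation. Inequalities between matrices are entrywise, $I$ is the
identity matrix, $e$ is the vector of ones, $\spr(\cdot)$ is the spectral radius
and $\|\cdot\|$ is the maximum absolute row sum.

Away from its boundary, an M/G/1-type Markov chain (MC) with $m$ phases is
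described by nonnegative $m\times m$ matrices $A_0,\dots,A_N$, where $N\ge2$.
The entry $(A_v)_{ab}$ is the probability of passing from phase $a$ to phase $b$
while the level changes by $v-1$. Its first passage matrix $G$ is the minimal
nonnegative solution of
\begin{equation}\label{eqG}
G=\sum_{v=0}^N A_vG^v ,
\end{equation}
see \cite{Neuts,BLM}. For every MC in this paper, $A=\sum_vA_v$ is stochastic
and irreducible, with stationary vector $\pi$, and the drift satisfies
\[
\rho=\pi^T\sum_{v=1}^N vA_ve\ne1 .
\]
The equation $R=\sum_vR^vA_v$ of a GI/M/1-type MC is carried into the form
\eqref{eqG} by the map
$X\mapsto\mathrm{diag}(\pi)^{-1}X^T\mathrm{diag}(\pi)$ \cite{Ram}. This map is
linear and preserves inequalities, so our entrywise comparisons apply to $R$ as
well.

Newton's iteration for such equations was analysed by Latouche \cite{Lat} and
given a fast implementation by P\'erez, Telek and Van Houdt \cite{PTV}. Guo
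\cite{Guo14,Guo} combined it with Shamanskii's device \cite{Sham} of keeping one
derivative, and hence one set of factorizations, for a cycle of several steps.
He proved monotone convergence for arbitrary cycle lengths. That theorem holds
however rarely the derivative is renewed, so it does not tell how many
derivatives are really needed. Neither does the classical local order $n+1$ of a
cycle of length $n$, which applies in a neighbourhood that depends on the chain.
Global bounds for Newton's iteration in terms of the size of the data are given
in \cite{EKL10,EWY,SEY}. They concern iterations that renew the derivative at
every step.

In this paper we ask for the least number of cycles with which $k$ Newton steps
can be matched on \emph{all} MCs with $m$ phases. The cycle lengths may depend
on $m$, $N$ and $k$, but not on the transition probabilities. Let $X_k$ be the
$k$th Newton iterate and $G_j$ the result of $j$ cycles, both started from zero.
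We prove the following for $k\ge m$.
\begin{itemize}
\item If each cycle has length at least $(mN)^{ck}$, where $c$ is an absolute
constant, then $X_k\le G_m\le G$ (Theorem~\ref{main}).
\item For $m\ge2$ and any cycle lengths, there are MCs with $N=2$, $\rho<3/4$
and $A_0$ of rank one for which $\|G-X_m\|$ is arbitrarily close to $0$ and
$\|G-G_{m-1}\|$ is arbitrarily close to $1$. Moreover, $G_m\ge X_k$ can hold on
all these MCs only if the last cycle has length at least $2^{k-m}/m$
(Theorem~\ref{lower}).
\end{itemize}
Thus the least number is $m$, whatever the value of $k\ge m$.

The closest earlier results that we know come from program analysis. Esparza,
Kiefer and Luttenberger \cite{EKL07,EKLjacm} identified Newton iterates with
sums over trees of bounded Strahler number. Improving a bound of Hopkins and
Kozen \cite{HK}, they showed that Newton's iteration for $d$ unknowns over a
commutative idempotent semiring terminates after $d$ steps. Luttenberger and
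Schlund \cite{LS} treated semirings in which multiplicities are counted up to a
fixed bound. From these papers we take the tree description, the induction on
the number of labels in a tree, and the idea of relocating loops. Over the real
numbers the iteration need not terminate and all multiplicities count, so we
have to control how many trees are sent to the same tree. Also, Eq.~\eqref{eqG}
has $m^2$ unknowns, and reaching the bound $m$ requires rearrangements that are
special to its level structure.

Section 2 describes the iterations by means of paths. The lower bound is proved
in Section 3 and the upper bound in Section 4. Section 5 extends the upper bound
to the iteration on $U$ proposed in \cite{Guo} for low-rank local and upward
transitions, and Section 6 concludes.

\section{Newton-Shamanskii Iteration}

The matrix $G$ and the matrix $U=\sum_{v\ge1}A_vG^{v-1}$, which satisfies
$G=(I-U)^{-1}A_0$, are fixed points of
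\[
g(X)=\sum_{v=0}^NA_vX^v
\qquad\text{and}\qquad
\phi(X)=\sum_{v=1}^NA_v\bigl((I-X)^{-1}A_0\bigr)^{v-1},
\]
respectively. Let $f$ be $g$ or $\phi$. Given cycle lengths $n_0,n_1,\dots\ge1$,
the Newton-Shamanskii iteration starts from $Y_{0,0}=0$ and solves
\begin{equation}\label{NS}
Y_{j,s+1}=f(Y_{j,s})+f'_{Y_{j,0}}(Y_{j,s+1}-Y_{j,s})\quad(0\le s<n_j),
\qquad Y_{j+1,0}=Y_{j,n_j}.
\end{equation}
For $f=g$ we write $G_j=Y_{j,0}$. For $f=\phi$ we write $U_j=Y_{j,0}$ and
$\widetilde G_j=(I-U_j)^{-1}A_0$. Each of $G_j$ and $\widetilde G_j$ uses $j$
derivatives. The Newton iterate $X_k$ is $G_k$ in the case where all $n_j=1$.
The low-rank procedures in \cite{Guo} are cheaper ways of computing these same
iterates.

\paragraph{Excursions.}
A \emph{move} $(v,a,b)$ goes from phase $a$ to phase $b$, changes the level by
$v-1$ and has weight $(A_v)_{ab}$, possibly zero. A \emph{path} is a finite
sequence of moves with matching phases, and its weight is the product of their
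weights. Each position in a path, including the two ends, has a phase and a
level, the initial level being $0$. An empty path has one position.

An \emph{excursion} is a path that ends on first reaching level $-1$. Its
\emph{type} is the pair of its initial and final phases. For a set $\cK$ of
paths, let $W(\cK)_{ab}$ be the total weight of its members that go from $a$ to
$b$. Then $G=W(\text{all excursions})$.

A \emph{subexcursion} of a path is a segment that is itself an excursion. Two
subexcursions are either nested or disjoint, that is, without a common move. An
excursion consists of a move $(v,a,b)$ followed by $v$ excursions, its
\emph{children}, so its subexcursions form a tree. The \emph{order}, or Strahler
number, of a tree is $1$ for a single node. Otherwise it is the largest order of
a child, increased by one if two or more children attain it. Thus, for $i\ge1$,
a tree has order at least $i+1$ exactly when it contains two disjoint subtrees
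of order at least $i$.

\paragraph{Contexts.}
A \emph{context of rise $\ell$} is a pair of paths $(\alpha,\beta)$, where
$\alpha$ stays at levels $\ge0$ and ends at level $\ell$, and $\beta$ is a
concatenation of $\ell$ excursions. It is what remains of an excursion
$\alpha\tau\beta$ when the subexcursion $\tau$ is removed. Its \emph{outer type}
is the type of $\alpha\tau\beta$, its \emph{inner type} is the type of $\tau$,
and its weight is the product of those of $\alpha$ and $\beta$. Contexts with
matching types are composed, the outer one first, by
$(\alpha,\beta)(\alpha',\beta')=(\alpha\alpha',\beta'\beta)$.

A \emph{link} is a context obtained by removing a child. The other children are
its \emph{side excursions}, on the left if they are in $\alpha$ and on the right
if they are in $\beta$. Every context is a product of links in a unique way, and
every subexcursion of $\alpha$ or $\beta$ lies within a side excursion of one of
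these links. We shall use the following observation.
\begin{itemize}
\item[(R)] The links of a context can be found one at a time, from the inside
out, by reading $\alpha$ backwards from its end and $\beta$ forwards from its
start.
\end{itemize}
Indeed, the innermost link begins at the last nonfinal position of $\alpha$
whose level is at most the final level. If the difference of these two levels is
$d$, the link takes the first $d$ excursions of $\beta$.

Weights of contexts are collected in $m^2\times m^2$ matrices indexed by outer
and inner type. The set of all links gives
\[
J=\sum_{v=1}^N\sum_{i=0}^{v-1}(G^{v-1-i})^T\otimes A_vG^i .
\]
We quote the following result from \cite{Lat}; see also
\cite[Theorem 5.1]{Guo}.

\begin{lemma}\label{finite}
If $A$ is irreducible and $\rho\ne1$, then $\spr(J)<1$.
\end{lemma}

An \emph{arch} is a move $(v,a,b)$ with $v\ge1$ followed by $v-1$ excursions.
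Thus arches are the left parts of the links of rise $0$, and
$U=W(\text{all arches})$. Every excursion is, in a unique way, a sequence of
arches followed by one downward move. The \emph{children} of an arch are the
arches that occur in this way in its $v-1$ excursions.

In the next lemma, ``tree'' means excursion if $f=g$ and arch if $f=\phi$. Put
$\cK_{0,0}=\emptyset$ and $\cK_{j+1,0}=\cK_{j,n_j}$, and let $\cK_{j,s+1}$ be
the smallest set that contains
\begin{itemize}
\item[(K1)] every tree whose children all lie in $\cK_{j,s}$, and
\item[(K2)] every tree with one child in $\cK_{j,s+1}$ and all other children in
$\cK_{j,0}$.
\end{itemize}

\begin{lemma}\label{trees}
For $f=g$ and for $f=\phi$, the iteration \eqref{NS} is well defined and
$Y_{j,s}=W(\cK_{j,s})$. The iterates increase to $G$ and to $U$, respectively.
Moreover, $X_k$ is the weight of the excursions of order at most $k$.
\end{lemma}

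\begin{proof}
The map $g'_G$ has matrix $J$. Powers of $U$ count products of links of rise
$0$. The map $\phi'_U$ counts the contexts formed by one link of positive rise
followed by links of rise $0$. By unique factorization and Lemma~\ref{finite},
the sums of the powers of $g'_G$, $U$ and $\phi'_U$ are finite. Hence $I-f'_Y$
is invertible whenever $Y$ is the weight of a set of trees.

By induction, the sets $\cK_{j,s}$ increase and are closed under taking
children. Therefore $\cK_{j,s+1}$ is the disjoint union of the trees in (K1) and
the trees with one child in $\cK_{j,s+1}\setminus\cK_{j,s}$ and all others in
$\cK_{j,0}$. Taking weights gives \eqref{NS}. By (K1), every tree is eventually
included. If all $n_j=1$, the two rules are the recursive definition of ``order
at most $k$''.
\end{proof}

\section{The Case of Low-Rank Downward Transitions}

A matrix $A_0$ of low rank makes each step cheaper \cite{PTV,Guo}. We show that
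even rank one does not allow fewer than $m$ derivatives.

Let $m\ge2$ and $0<\varepsilon\le(4m)^{-m}$. For $2\le i\le m$ put
\[
q_i=\varepsilon^{(m+1)(i-1)},\qquad p_i=\varepsilon^mq_i,\qquad
P=p_2+\dots+p_m ,
\]
so that $q_{i+1}=\varepsilon p_i$. Take $N=2$, with nonzero entries
\begin{equation}\label{example}
\begin{gathered}
(A_0)_{11}=\tfrac12,\qquad (A_1)_{11}=\tfrac12-P,\qquad (A_1)_{1i}=p_i,\\
(A_0)_{i1}=q_i,\qquad (A_2)_{ii}=1-q_i\qquad(2\le i\le m).
\end{gathered}
\end{equation}
Here $A$ is irreducible and $\pi_i=\varepsilon^m\pi_1$ for $i\ge2$, so
$\rho\le\frac12+2m\varepsilon^m<\frac34$. Hence $G$ is stochastic. Only the
first column of $A_0$ is nonzero, so the first column of $G$ is $e$ and the
others vanish.

\begin{theorem}\label{lower}
For the MC \eqref{example}, let $T=n_0+\dots+n_{m-2}$ and suppose that
$(2T+1)\varepsilon\le\frac12$. Then
\begin{itemize}
\item[(a)] $\|G-X_k\|\le\varepsilon^{2^{k-m}}$ for all $k\ge m$;
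\item[(b)] $\|G-G_{m-1}\|$ and $\|G-\widetilde G_{m-1}\|$ are at least
$1-(2T+1)\varepsilon$;
\item[(c)] $\|G-G_m\|\ge\frac12(\varepsilon^m/5)^{n_{m-1}}$.
\end{itemize}
Consequently, no fixed cycle lengths give $G_{m-1}\ge X_m$ or
$\widetilde G_{m-1}\ge X_m$ for all $\varepsilon$. If they give $G_m\ge X_k$
for all $\varepsilon$, where $k\ge m$, then $n_{m-1}\ge2^{k-m}/m$.
\end{theorem}

\begin{proof}
Let $x$ be the first column of an approximation to $G$, and let $y=e-x$. The
other columns of all our approximations vanish. Eq.~\eqref{eqG} reads
\[
(\tfrac12+P)y_1=\sum_{i\ge2}p_iy_i,\qquad x_i=q_i+(1-q_i)x_ix_1\quad(i\ge2).
\]
Consider first $f=g$. The first equation is linear, so it holds after every
step. It gives
\begin{equation}\label{lin}
\sum_{i\ge2}p_iy_i\le y_1\le2\sum_{i\ge2}p_iy_i .
\end{equation}
Use a bar for the start of the current cycle and a prime for the next iterate.
Then $0\le\bar x\le x\le x'\le e$, and for $i\ge2$
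\begin{equation}\label{stepx}
x_i'=q_i+(1-q_i)\bigl[x_ix_1+\bar x_1(x_i'-x_i)+\bar x_i(x_1'-x_1)\bigr].
\end{equation}
Equivalently,
\begin{equation}\label{stepy}
\Bigl(\frac{q_i}{1-q_i}+\bar y_1\Bigr)y_i'
=\bar x_iy_1'+\bar y_1y_i+(\bar y_i-y_i)y_1 .
\end{equation}

(a) In a Newton step $\bar y=y$. With $\hat y=\max_{i\ge2}y_i$,
Eq.~\eqref{stepy} gives $q_iy_i'\le y_1'+y_1\hat y$. Then \eqref{lin} gives
$y_1'\le2m\varepsilon^m(y_1'+y_1\hat y)$. Since $4m\varepsilon^m\le1$,
\begin{equation}\label{newt}
y_1'\le4m\varepsilon^my_1\hat y,\qquad q_m\hat y'\le2y_1\hat y .
\end{equation}
At $X_1$ we have $y_1\le2P\le4m\varepsilon^mq_2$. Hence at $X_{m-1}$
\[
y_1/q_m\le(4m\varepsilon^m)^{m-1}q_2/q_m=(4m)^{m-1}\varepsilon^2 .
\]
Put $E=2\max(y_1/q_m,\hat y)$, which bounds the error. By \eqref{newt},
$E\le4(4m)^{m-1}\varepsilon^2\le\varepsilon$ at $X_m$, and $E'\le E^2$ in every
later step. This proves (a).

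(b) Since $x_ix_1+\bar x_i(x_1'-x_1)\le x_i$, Eq.~\eqref{stepx} yields
\begin{equation}\label{slow}
\bar y_1(x_i'-x_i)\le q_i\qquad(i\ge2).
\end{equation}
We claim that for $1\le j\le m-1$ and $i>j$, each step of the first $j$ cycles
increases $x_i$ by at most $2\varepsilon$. For $j=1$ this follows from
\eqref{slow}, because $\bar y_1\ge\frac12$ in the first cycle. If the claim
holds for $j$, the next cycle starts with $\bar y_{j+1}\ge\frac12$, and so with
$\bar y_1\ge p_{j+1}/2$ by \eqref{lin}. For $i\ge j+2$ we have
$q_i\le\varepsilon p_{j+1}$, and \eqref{slow} gives the claim for $j+1$. Thus
$x_m\le2T\varepsilon$ at $G_{m-1}$.

Now let $f=\phi$. Every iterate $Y$ is at most $U=A_1+A_2G$. So for $i\ge2$, row
$i$ of $Y$ vanishes except for its first entry, which we call $u_i$. After the
first step, row $1$ of $Y$ equals row $1$ of $A_1$. The first column $x$ of
$(I-Y)^{-1}A_0$ therefore satisfies $x_i=q_i+u_ix_1$, and after the first step
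it satisfies \eqref{lin}. One step reads
\[
u_i'=(1-q_i)\bigl[q_i+u_ix_1+\bar x_1(u_i'-u_i)+\bar u_i\zeta\bigr],
\]
where $\zeta$ is the derivative of $x_1$ at $\bar Y$ in the direction $Y'-Y$. As
$x_1$ is a power series in $Y$ with nonnegative coefficients,
$0\le\zeta\le x_1'-x_1$. Hence \eqref{slow} holds with $u_i$ in place of $x_i$.
We also have $x_i\le\varepsilon+u_i$, and $\bar y_1=\frac12$ in the first cycle.
The same induction gives $x_m\le(2T+1)\varepsilon$ at $\widetilde G_{m-1}$.

(c) By the proof of (b), the last cycle starts with $\bar y_m\ge\frac12$ and
$\bar y_1\ge p_m/2$. By \eqref{stepy}, each of its steps has
\[
y_m'\ge\frac{\bar y_1}{2q_m+\bar y_1}\,y_m\ge\frac{\varepsilon^m}{5}\,y_m .
\]
This proves (c). The final assertions follow by letting $\varepsilon\to0$.
\end{proof}

\section{Convergence Analysis}

In this section $f=g$, and we show that $m$ derivatives always suffice.

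\subsection{Preliminary}

For an excursion $\tau$, let $\Lambda(\tau)$ be the set of phases from which its
moves start. We say that $\tau$ \emph{has $j$ phases} if $|\Lambda(\tau)|=j$.
The subexcursions $\tau'$ with $\Lambda(\tau')=\Lambda(\tau)$ form a tree rooted
at $\tau$. Let $\sigma(\tau)$ be the order of this tree and $t(\tau)$ its number
of leaves. Define
\begin{align*}
\cS_k&=\{\tau:\ \sigma(\tau')\le k\text{ for every subexcursion }\tau'
\text{ of }\tau\},\\
\cT_n&=\{\tau:\ t(\tau')\le n\text{ for every subexcursion }\tau'
\text{ of }\tau\},
\end{align*}
where $\tau'=\tau$ is allowed.

\begin{lemma}\label{ends}
We have $X_k\le W(\cS_k)$. If $n_0,\dots,n_{m-1}\ge n$, then
$W(\cT_n)\le G_m$.
\end{lemma}

\begin{proof}
An excursion of order at most $k$ lies in $\cS_k$, which gives the first
inequality. For the second, we show by induction on its length that an excursion
$\tau\in\cT_n$ with $j$ phases lies in $\cK_{j-1,t(\tau)}$. Its children with
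fewer than $j$ phases lie in $\cK_{j-1,0}$. If no child has $j$ phases, then
$t(\tau)=1$ and (K1) applies. If exactly one does, that child has the same value
of $t$ and (K2) applies. If several do, each has a smaller value of $t$ and (K1)
applies.
\end{proof}

It remains to prove $W(\cS_k)\le W(\cT_n)$ for a suitable $n$. In general
$\cS_k\not\subseteq\cT_n$ for every $n$. We shall show that the members of
$\cS_k$ with very large $t$ weigh no more than certain excursions outside
$\cS_k$ with moderate $t$.

We produce such excursions by \emph{rearrangements}. A rearrangement cuts a path
at no more than six positions and reorders the pieces. For a context, the same
operation is applied to the word $\alpha\,\square\,\beta$, where $\square$ stands
for the missing excursion. The weight is unchanged. In any family of disjoint
subexcursions of the result, all but at most six lie within a piece, and so were
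present before. If an excursion $\tau'$ is a rearrangement of an excursion
$\tau$, it follows that
\begin{equation}\label{cut}
\Lambda(\tau')=\Lambda(\tau),\qquad t(\tau')\le t(\tau)+6,\qquad
\tau\in\cS_k\ \Longrightarrow\ \tau'\in\cS_{k+3}.
\end{equation}
For the implication, note that a subexcursion with $\sigma\ge k+4$ would contain
eight disjoint ones with $\sigma\ge k+1$.

\subsection{Rearrangement of paths}

Fix a nonempty set $\Lambda$ of phases. In this subsection all moves start in
$\Lambda$, and an excursion $\tau$ is \emph{full} if $\Lambda(\tau)=\Lambda$.
Put
\[
M=40m^2,\quad M'=NM+6,\quad \kappa=2m^2M'M^2,\quad
\theta=\frac1{M'(\kappa M'+1)} .
\]
The following terms refer to an integer $i\ge1$.
\begin{itemize}
\item An excursion is \emph{heavy} if it is full and has $\sigma\ge i$.
\item A \emph{marker} is a heavy excursion with no heavy proper subexcursion.
\item A link is \emph{marked} if it has a heavy side excursion.
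\item A context is \emph{tame} if none of its full side excursions has
$\sigma>i$.
\item A \emph{window} is a tame context with exactly $M$ marked links, one of
which is its outermost link.
\end{itemize}
The markers in a path are disjoint. An excursion that contains two disjoint
heavy ones is full and has $\sigma>i$. Hence a heavy excursion with $\sigma=i$
contains exactly one marker, and a window contains at most $NM$ markers.

\begin{lemma}\label{window}
There is a map $\Phi$ from windows to contexts that are not tame, such that
\begin{itemize}
\item[(a)] $\Phi(C)$ is a rearrangement of $C$ with the same outer type, inner
type and outermost link;
\item[(b)] $\Phi(C)$ has at most $M'$ markers, and so at most $M'$ marked links;
\item[(c)] every context has at most $\kappa$ preimages.
\end{itemize}
\end{lemma}

\begin{proof}
Classify the marked links of $C$, other than the outermost, by their outer type
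and by a side, left or right, on which they have a heavy side excursion. There
are at most $2m^2$ classes, so we can choose $19$ links with the same outer type
$(a,b)$ and the same side. Cut $C$ just outside each of them. Between the cuts
lie $18$ consecutive \emph{loops}, that is, contexts whose outer and inner types
are both $(a,b)$. Each loop begins with a marked link, is followed by a marked
link, and has a heavy side excursion on the chosen side. Clearly $a\in\Lambda$.

We shall delete a product $(\alpha,\beta)$ of consecutive loops, called the
guest, and insert $\alpha$ and $\beta$ into another such product, called the
host.

\emph{Case 1: three consecutive loops have rise $0$.} Their right parts are
empty. Take the first as host and the other two as guest. In a heavy side
excursion of the host, insert $\alpha$ at the last nonfinal position with phase
$a$. The result is still an excursion, and it contains two disjoint heavy
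excursions from the guest. So the new context is not tame.

\emph{Case 2: otherwise.} Group the loops into six blocks of three. Every block
has positive rise, so its right part is nonempty and $b\in\Lambda$. Let the host
$(\alpha_h,\beta_h)$ be a block of least rise $\ell$. Let the guest be the first
three blocks or the last three, whichever exclude the host.

Let $\gamma$ be $\alpha_h$ or $\beta_h$, according to the chosen side. Take
three heavy side excursions in $\gamma$, and let $\omega$ be the marker in the
middle one. Let $u$ be the last position of $\gamma$ with phase $a$ that is not
after the start of $\omega$. Let $u'$ be the first position of $\gamma$ with
phase $b$ that is not before the end of $\omega$. Both exist and are nonfinal,
because the other two side excursions are full.

Insert $\alpha$ at $u$ and $\beta$ at $u'$. This raises the part of $\gamma$
between $u$ and $u'$ and leaves the levels of the rest unchanged. The inserted
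paths do not go below the old levels of $u$ and $u'$, respectively. So the host
remains a context with the same types and the same rise $\ell$.

Let $(\alpha',\beta')$ be the innermost block of the guest. The other two guest
blocks have total rise at least $2\ell>\ell$.
\begin{itemize}
\item If the chosen side is the left, $\alpha'$ now starts above the final level
of the new $\alpha_h$. Hence the excursion that starts with $\alpha'$ ends
within the new $\alpha_h$, and it contains all of $\alpha'$.
\item If the chosen side is the right, $\beta'$ stays more than $\ell$ above the
final level of the new $\beta_h$. The endpoints of the $\ell$ excursions that
form the new $\beta_h$ are at most $\ell$ above that level. Hence $\beta'$ lies
within one of them.
\end{itemize}
Either way, one side excursion of the new context contains three disjoint heavy
excursions, so the context is not tame.

In both cases we have cut only at the ends of $\alpha$ and $\beta$ and at the
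insertion points. This proves (a), and (b) follows from it.

For (c), suppose that we are given $\Phi(C)$ together with the case, the pair
$(a,b)$, the choice of $\omega$ among the markers of $\Phi(C)$ in Case 2, the
number of marked links in the guest, and the number of marked links that precede
the guest in $C$. There are at most $\kappa$ possibilities for these data, and
they determine $C$ as follows.

In Case 1, exactly one full side excursion of $\Phi(C)$ has $\sigma>i$. The path
$\alpha$ ends at its last nonfinal position with phase $a$, and $\beta$ is
empty. In Case 2, $\alpha$ ends at the last position with phase $a$ not after
the start of $\omega$, and $\beta$ starts at the first position with phase $b$
not before the end of $\omega$. By (R) we can now read the links of the guest
from the inside out. Its outermost link is marked, so the given count tells us
when to stop. Removing $\alpha$ and $\beta$ leaves $C$ with the guest deleted.
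The guest was followed by a marked link, and the last datum identifies that
link.
\end{proof}

The first consequence is a spectral gap that does not depend on the transition
probabilities. The use of local modifications to lower a growth rate is familiar
from Kesten's pattern theorem \cite{Kes}.

\begin{lemma}\label{gap}
Let $H_0$ be the weight matrix of the tame contexts whose only marked link is
the outermost one. Then $\spr(H_0)\le1-\theta$.
\end{lemma}

\begin{proof}
Define $H\ge H_0$ in the same way without requiring tameness. By unique
factorization and Lemma~\ref{finite}, $\xi=\sum_{j\ge0}H^je$ is finite. It is
positive and satisfies $H_0\xi\le H\xi\le\xi$. The windows have weight matrix
$H_0^M$, so Lemma~\ref{window} gives
\[
H_0^M\le\kappa\sum_{j=1}^{M'}(H^j-H_0^j).
\]
The vectors $H_0^j\xi$ decrease with $j$. Hence
$H_0^{M'}\xi\le H_0^M\xi\le\kappa M'(\xi-H_0^{M'}\xi)$, and therefore
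$\spr(H_0)^{M'}\le1-1/(\kappa M'+1)\le(1-\theta)^{M'}$.
\end{proof}

Now fix $k\ge1$ and a type. Let $w_t$ be the total weight of the full excursions
$\tau\in\cS_k$ of this type with $t(\tau)=t$. Put
\begin{gather*}
L=6m^2N/\theta,\qquad \delta=L^{-k},\qquad D=(2m^2N)^k,\\
t_1=(4NM)^k,\qquad t_2=7^k(t_1+D),\qquad \mu=(2k\kappa t_2^2)^{t_2},
\qquad \Sigma=\sum_{t=t_1}^{t_1+D-1}w_t .
\end{gather*}

\begin{lemma}\label{tail}
For $n\ge t_1$ we have
$\sum_{t>n}w_t\le\exp\bigl(-\delta(n-t_1)/2\bigr)\,(16/\delta)^D\,\Sigma$.
\end{lemma}

\begin{proof}
For $1\le i\le k$, let $F_i(z)$ be the generating function of the full
excursions $\tau\in\cS_k$ with $\sigma(\tau)=i$, each counted with its weight
times $z^{t(\tau)}$. We regard it as a vector indexed by types. Then
$F_1(z)=zF_1(1)$.

Call an excursion in $\cS_k$ \emph{$i$-small} if it is not full or has
$\sigma\le i$. Let $J_i(z)$ count the links whose side excursions are $i$-small.
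For $i\ge1$, let $K_i(z)$ count the excursions whose children are $i$-small, at
least two of them being full with $\sigma=i$. In both cases each full side
excursion or child $\tau$ carries the factor $z^{t(\tau)}$. The entries of
$J_i-J_{i-1}$ and of $K_i$ are polynomials with nonnegative coefficients in the
entries of $F_1,\dots,F_i$, of degree at most $N-1$ and $N$, respectively.

In a full excursion with $\sigma=i+1$, the full subexcursions with $\sigma=i+1$
form a chain, whose last member is counted by $K_i$. With $V_i=(I-J_i)^{-1}$ and
$B_i=(J_i-J_{i-1})V_{i-1}$, we obtain for $1\le i<k$
\begin{equation}\label{rec}
F_{i+1}=V_iK_i,\qquad V_i=V_{i-1}(I-B_i)^{-1}.
\end{equation}
Since $B_i(1)\le H_0$, Lemma~\ref{gap} gives $\spr(B_i(1))\le1-\theta$.

\emph{Convergence at $z_0=\exp(\delta)$.} For $1\le y\le\exp(\theta/2)$ let
$Z(y)=(I-yB_i(1))^{-1}$. As $y(1-\theta)\le1-\theta/4$, we have
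$\tr Z\le4m^2/\theta$. Splitting walks at their first visit to an index $r$
gives $Z_{pr}Z_{rq}\le Z_{rr}Z_{pq}$. Hence $yZ'=Z^2-Z\le(\tr Z)Z$, and
\begin{equation}\label{growth}
Z(y)\le y^{4m^2/\theta}Z(1).
\end{equation}
Let $\delta_i=L^{i-1}\delta$. We claim that the entries of $F_1,\dots,F_i$ and
$V_{i-1}$ grow by a factor of at most $\exp(\delta_i)$ as $z$ goes from $1$ to
$z_0$. This holds for $i=1$, since $V_0$ is constant. If it holds for $i<k$,
then $B_i(z_0)\le\exp(N\delta_i)B_i(1)$, where $N\delta_i\le\theta/2$. By
\eqref{rec} and \eqref{growth}, the logarithm of the growth factor of $V_i$ and
$F_{i+1}$ is at most
\[
(1+N+4m^2N/\theta)\,\delta_i\le\delta_{i+1}.
\]
This proves the claim. In particular $w(z)=\sum_tw_tz^t$, which is an entry of
$F_1+\dots+F_k$, converges at $z_0$.

\emph{Degree.} Suppose that $F_1,\dots,F_i$ are rational with a common
denominator, and that it and all numerators have degree at most $d$. Cramer's
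rule for $(I-J_i)F_{i+1}=K_i$ gives the same for $F_1,\dots,F_{i+1}$ with
$(m^2N+1)d$ in place of $d$. So $w$ is rational of degree at most $D$. In lowest
terms its denominator is $Q(z)=\prod_r(1-z/z_r)$, with at most $D$ factors and
all $|z_r|\ge z_0$.

\emph{The tail.} What remains is an elementary form of Taylor domination for
rational functions, cf.\ \cite{BY}. Let $h(z)=\sum_{t\ge t_1}w_tz^{t-t_1}$. Then
$Qh$ is a polynomial of degree less than $D$. Its coefficients therefore involve
only $w_{t_1},\dots,w_{t_1+D-1}$, and their moduli sum to at most $2^D\Sigma$.
At $y=\exp(\delta/2)\le2$ we have $|Q(y)|\ge(\delta/4)^D$, so
$h(y)\le(16/\delta)^D\Sigma$. Finally, $\sum_{t>n}w_t\le y^{t_1-n}h(y)$.
\end{proof}

\begin{lemma}\label{exit}
Let $w^*$ be the total weight of the full excursions of the fixed type that lie
in $\cS_{k+3}\setminus\cS_k$ and have $t\le t_2$. Then $\Sigma\le\mu w^*$.
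\end{lemma}

\begin{proof}
Take an excursion counted in $\Sigma$. We modify it in stages $i=1,\dots,k$. For
the current excursion, let $\nu_i$ be the largest number of disjoint full
subexcursions with $\sigma\ge i$. This is its number of markers for the
parameter $i$. We show that stage $i$ can be entered with
$\nu_i\ge(4NM)^{k+1-i}$. For $i=1$ this holds because $\nu_1=t\ge t_1$.

At stage $i$, the full subexcursions with $\sigma>i$ form a nonempty tree with
$\nu=\nu_{i+1}$ leaves. Fewer than $2\nu$ of its nodes are leaves or branch
points. Its other nodes form fewer than $2\nu$ chains, and each chain is a tame
context. Every marker lies in a full child with $\sigma=i$ of a node of this
tree, and each such child contains just one marker. So the chains have at least
$\nu_i/N-2\nu$ marked links in all.

A chain with $x$ marked links contains at least $x/M-1$ disjoint windows, each
followed by a marked link. We thus find $r$ disjoint windows, where
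\[
r\ge\frac{\nu_i}{NM}-4\nu,\qquad 0\le r\le\nu_i\le t .
\]
Apply $\Phi$ to them one after another. Each application creates a full side
excursion with $\sigma>i$. These are disjoint from one another and from the
$\nu$ leaves, which are untouched. The new value of $\nu_{i+1}$ is therefore at
least $\nu+r\ge\nu_i/(4NM)$, as required.

After stage $k$ we have $\nu_{k+1}\ge1$, so the excursion is outside $\cS_k$.
Stop at the first application of $\Phi$ that takes it outside $\cS_k$. By
\eqref{cut}, it then lies in $\cS_{k+3}$. Each stage multiplies $t$ by at most
$7$. Hence $t\le t_2$ throughout, and there are at most $t_2$ applications.
Weight, type and fullness are preserved, so the result is counted in $w^*$.

It remains to count preimages. After one application, consider the subexcursion
at which the modified window begins and the subexcursion that fills it. Each has
at least two full children, and there are fewer than $t_2$ such subexcursions.
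Given these two and $i$, Lemma~\ref{window}(c) leaves at most $\kappa$
possibilities for the previous excursion. So one application can be undone in at
most $k\kappa t_2^2$ ways, and the whole procedure in at most $\mu$ ways.
\end{proof}

\subsection{Comparison with Newton's iteration}

Let $\cE_\Lambda$ be the set of excursions $\tau$ with $\Lambda(\tau)=\Lambda$.

\begin{lemma}\label{key}
There is an absolute constant $c_1$ such that $W(\cS_k)\le W(\cT_n)$ whenever
$k\ge1$ and $n\ge(mN)^{c_1(k+3m)}$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{tail} and \ref{exit}, $\sum_{t>n}w_t\le w^*$ as soon as
\[
n\ge t_2+\frac2\delta\Bigl(\ln\mu+D\ln\frac{16}\delta\Bigr).
\]
Since $M$, $\kappa$ and $1/\theta$ are fixed polynomials in $m$ and $N$, and
$mN\ge2$, the right side is at most $(mN)^{c_1k}$ for an absolute constant
$c_1$. The excursions counted in $w^*$ are outside $\cS_k$. Hence, for every
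$\Lambda$ and $n\ge(mN)^{c_1k}$,
\begin{equation}\label{onestage}
W(\cE_\Lambda\cap\cS_k)\le W(\cE_\Lambda\cap\cS_{k+3}\cap\{t\le n\}).
\end{equation}

We now show by induction on $|\Lambda|$, for all $k$ at once, that
\begin{equation}\label{ind}
W(\cE_\Lambda\cap\cS_k)\le W(\cE_\Lambda\cap\cT_n)
\qquad\text{if }n\ge(mN)^{c_1(k+3|\Lambda|)}.
\end{equation}
Take an excursion counted on the right of \eqref{onestage}. Replace each maximal
subexcursion that is not full by a slot, labelled with its type and its phase
set $\Lambda'\subsetneq\Lambda$. Call the result a frame. If $|\Lambda|=1$,
there are no slots.

However the slots are filled with excursions that fit the labels, we get a
member of $\cE_\Lambda$ with the same frame, and all its full subexcursions have
$t\le n$. For a fixed frame, the contribution to the right side of
\eqref{onestage} is at most the weight of the moves of the frame times the
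product, over the slots, of the relevant entries of
$W(\cE_{\Lambda'}\cap\cS_{k+3})$. By the induction hypothesis, these entries are
at most those of $W(\cE_{\Lambda'}\cap\cT_n)$. The resulting product is the
weight of the members of $\cE_\Lambda\cap\cT_n$ with this frame. Summing over
frames proves \eqref{ind}, and summing over $\Lambda$ proves the lemma.
\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $c$ with the following property. Consider an
M/G/1-type MC with $m$ phases, $N\ge2$, $A$ irreducible and $\rho\ne1$, and
start both iterations from zero. If $k\ge m$ and
$n_0,\dots,n_{m-1}\ge(mN)^{ck}$, then
\[
X_k\le G_m\le G .
\]
\end{theorem}

\begin{proof}
We may take $c_1$ to be an integer. Let $n=(mN)^{4c_1k}$ and $c=4c_1+1$. By
Lemmas~\ref{ends}, \ref{key} and \ref{trees},
$X_k\le W(\cS_k)\le W(\cT_n)\le G_m\le G$.
\end{proof}

\section{The Iteration for Low-Rank Local and Upward Transitions}

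The iteration with $f=\phi$ was proposed in \cite{Guo}, following \cite{PTV}, to
exploit a low rank of $[A_1,\dots,A_N]$. It is defined for every MC, and we make
no rank assumption here. By Theorem~\ref{lower} it needs $m$ derivatives on some
MCs. This number is again sufficient.

\begin{theorem}\label{mainU}
Under the assumptions of Theorem~\ref{main}, and with the same constant $c$, we
have $X_k\le\widetilde G_m\le G$.
\end{theorem}

\begin{proof}
With $n$ as in the proof of Theorem~\ref{main}, every cycle has length at least
$Nn$. The sets $\cK_{j,s}$ now consist of arches. Let $\mathcal A_j$ be the set
of arches whose excursions lie in $\cT_n$ and have at most $j$ phases each. It
is closed under taking children. We show that $\mathcal A_j\subseteq\cK_{j,0}$
for $1\le j\le m$.

For an excursion with one phase, $t$ is the number of downward moves. So an arch
in $\mathcal A_1$ has $d\le(N-1)n$ downward moves. Each of its children has
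fewer, and (K1) shows inductively that it lies in
$\cK_{0,d+1}\subseteq\cK_{1,0}$.

Let $j\ge2$. For an arch in $\mathcal A_j$, let $d\le(N-1)n$ be the number of
its minimal subexcursions with $j$ phases. The corresponding numbers of its
children sum to at most $d$. If $d=0$, the arch is in
$\mathcal A_{j-1}\subseteq\cK_{j-1,0}$. Otherwise, either all children have
numbers below $d$, or one has number $d$ and the others have number $0$. By
(K1), (K2) and induction on the length, the arch lies in
$\cK_{j-1,d}\subseteq\cK_{j,0}$.

Every member of $\cT_n$ is a sequence of arches in $\mathcal A_m$ followed by a
downward move. Hence
$\widetilde G_m=\sum_{r\ge0}U_m^rA_0\ge W(\cT_n)\ge X_k$. Finally
$\widetilde G_m\le G$, because $U_m\le U$.
\end{proof}

\section{Conclusions}

For MCs with $m$ phases, irreducible $A$ and $\rho\ne1$, the Newton-Shamanskii
iteration started from zero can match any prescribed number $k\ge m$ of Newton
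steps with $m$ derivatives, using cycle lengths that depend only on $m$, $N$ and
$k$. With $m-1$ derivatives it cannot. This holds for the iterations on $G$ and
on $U$, and restricting $A_0$ to rank one does not lower the threshold.

The theorems mark the limit of what reusing derivatives can achieve. They do not
recommend such long cycles in practice. For the iteration on $G$ with exactly
$m\ge2$ derivatives, the least common cycle length that works for all MCs lies
between $2^{k-m}/m$ and $(mN)^{ck}$. We have not determined the best base of
this exponential.

\end{document}
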